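# Exact Posterior Contraction Rates for Semi-Supervised Regression on Clustered Graphs of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian semi-supervised regression (SSR), a function on a graph is inferred from a few noisy labels under a graph Matérn prior of regularity $\alpha$. For a fixed, nearly disconnected graph, Bertozzi, Hosseini, Li, Miller and Stuart bounded the mean-squared posterior error by a multiple of $\gamma^2+\epsilon^{\min\{1,\alpha\}}$, where $\gamma$ is the noise level and $\epsilon$ is the coupling between clusters. We determine the worst-case error of the optimally tuned posterior, and of its mean, jointly in the noise, the coupling, and the numbers of vertices, labels and clusters. The constants depend only on $\alpha$. The upper bounds hold for every symmetric normalization of the Laplacian, and we match them for the normalized Laplacian, for which we also find the minimax risk with its leading constant. On a fixed graph the rate becomes $\gamma^2+\epsilon^{2\min\{1,\alpha\}}$, with no knowledge of $\epsilon$. Uniformly in the size of the graph, and for noise no larger than the labels, the posterior mean is minimax optimal if and only if $\alpha\ge2$, and the posterior is so if and only if $\alpha\ge3$.

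## 1. Introduction

Semi-supervised regression extends labels from a small part of a dataset to the whole of it, guided by a similarity graph. In the Bayesian approach the graph Laplacian determines a Gaussian prior and the labels determine a Gaussian likelihood. Bertozzi et al. [1] proved that the posterior contracts around the ground truth as the labels become accurate and the graph separates into clusters. Their theorem is an upper bound, for one choice of length-scale, on a graph of fixed size. We identify the best that any choice of length-scale can achieve, on graphs of every size, and compare it with the best that any estimator can achieve. The next three subsections describe earlier work, the problem, and our results.

### 1.1. Relevant Literature

Gaussian field methods for semi-supervised learning go back to [2]. Viewing a clustered graph as a perturbation of a disconnected one is an idea of [3], developed for probit and one-hot classifiers in [4]. The closest work to ours is [1], whose model, error functional and bias–variance decomposition we adopt.

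A separate literature studies smooth functions on graphs with a limiting dimension. It includes posterior contraction rates [5, 6, 7], minimax rates for Laplacian smoothing [8], and dimension-dependent conditions on $\alpha$ for well-posedness [9]. In the continuum, [10] compares Matérn regression with the minimax risk as the length-scales vary. The thresholds on $\alpha$ found below involve no dimension. For clustered graphs with random labels, [11, 12] bound the classification error of point estimators in terms of graph cuts.

Puy et al. [13] analyze Laplacian-regularized recovery of signals that lie exactly in the span of the first $K$ eigenvectors. Their bound on the squared error is linear in the ratio of the $K$-th and $(K+1)$-st eigenvalues of the penalty, whereas the corresponding term here is quadratic. Worst-case recovery of graph signals under deterministic errors is treated in [14].

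We borrow several tools. Least squares on the leading eigenvectors is the method of [15]. The stability estimate in Lemma 3.2 is known from reduced-model data assimilation [16, 17]. The use of two truths that agree on the observed set, in Lemma 4.2, is the standard lower-bound device of that subject, and we combine it with the van Trees inequality [18]. Lemma 3.6 is a Davis–Kahan argument [19]. Separating posterior spread from the risk of the posterior mean is standard for linear inverse problems [20].

### 1.2. Problem Setup

Let $Z=\{1,\dots,N\}$. Let $W$ be a symmetric nonnegative weight matrix, with loops allowed, whose degree matrix $D$ is invertible. For a fixed $p\in\mathbb R$ the graph Laplacian is
$$L=D^{-p}(D-W)D^{-p},$$
and $p=1/2$ gives the normalized Laplacian. A set $Z'\subset Z$ of $J$ vertices is labeled, and $H\in\mathbb R^{J\times N}$ denotes restriction to $Z'$. We observe
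$$Y=U^\dagger H^T+\gamma\eta,\tag{1.1}$$
where $U^\dagger\in\mathbb R^{M\times N}$ is the ground truth, $\gamma>0$, and $\eta$ has independent standard Gaussian entries.

Under the prior, the rows of $U$ are independent with law $\mathcal N(0,C_\tau)$, where
$$C_\tau=\tau^{2\alpha}(L+\tau^2I)^{-\alpha},\qquad \tau,\alpha>0.$$
Let $\mu^Y$ be the posterior and $U^*$ its mean. Their errors are
$$\mathcal I=\mathbb E_{Y|U^\dagger}\mathbb E_{\mu^Y}\|U-U^\dagger\|_F^2,\qquad \mathcal E=\mathbb E_{Y|U^\dagger}\|U^*-U^\dagger\|_F^2 .$$

In [1], $W=W_\epsilon$ is a power series in $\epsilon$ around a fixed disconnected graph. Every cluster contains a label, and the rows of $U^\dagger$ lie in the kernel of the unperturbed Laplacian. With $\tau^{\max\{2,2\alpha\}}$ a suitable multiple of $\epsilon$, the Main Theorem of [1] gives
$$\mathcal I\le\Xi\max\{\gamma^2,\epsilon^{\min\{1,\alpha\}}\}.\tag{1.2}$$
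The constant $\Xi$ produced by the proof is at least of order $N^2$.

**Problem 1.1.** How small can $\mathcal I$ and $\mathcal E$ be made by tuning $\tau$, as functions of all parameters of the problem? For which $\alpha$ is the result as good as that of any estimator? ◊

### 1.3. Main Contributions

We replace the power series by a condition on a single graph.

**Definition 1.2 (Weakly connected instances).** The class $\mathfrak C=\mathfrak C(N,J,K,\rho,\delta)$ consists of the triples $(W,Z',U^\dagger)$ for which there is a reference graph $W_0$ on $Z$ with the following properties. It has positive degrees and exactly $K$ components $Z_1,\dots,Z_K$. Let $L_0$ be its Laplacian, $\theta$ the smallest positive eigenvalue of $L_0$, and $\bar\chi_k=D_0^p\mathbf 1_{Z_k}/|D_0^p\mathbf 1_{Z_k}|$. Then:

- (a) $\|L-L_0\|_2\le\delta\theta$;
- (b) $|H\bar\chi_k|^2\ge\rho$ for every $k$;
- (c) each row of $U^\dagger$ lies in $V_0=\operatorname{span}\{\bar\chi_k\}=\ker L_0$ and has norm at most one.

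For $p=0$, condition (b) says that at least a fraction $\rho$ of each cluster is labeled. For $p=1/2$ the fraction is weighted by degree. In the setting of [1], $\rho$ is fixed and $\delta=O(\epsilon)$. Whenever $\mathfrak C$ appears we assume
$$2\le K\le J\le N/2,\qquad 0<\rho\le1/2,\qquad 0\le\delta\le1.$$

We compare three worst-case risks:
$$\mathcal R_{\rm all}=\inf_{\widehat U}\sup_{\mathfrak C}\frac{\mathbb E\|\widehat U-U^\dagger\|_F^2}{M},\qquad
\mathcal R_{\rm mean}=\inf_{\tau}\sup_{\mathfrak C}\frac{\mathcal E}{M},\qquad
\mathcal R_{\rm post}=\inf_{\tau}\sup_{\mathfrak C}\frac{\mathcal I}{M}.$$
Both $\widehat U$ and $\tau$ range over all measurable functions of $(W,Z',Y)$. They may depend on $\gamma$ and on the parameters of the class, but the reference graph is not observed. Clearly $\mathcal R_{\rm all}\le\mathcal R_{\rm mean}\le\mathcal R_{\rm post}$, and the zero estimator gives $\mathcal R_{\rm all}\le1$. Put
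$$r=\frac{K\gamma^2+\delta^2}{\rho},\qquad q=\frac{\delta^\alpha}{\rho}.$$
We write $a\wedge b=\min\{a,b\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend **only on $\alpha$**.

**Main Theorem.** *Let $p=1/2$ and $\alpha>0$. Then*
$$\begin{aligned}
\mathcal R_{\rm all}&\asymp 1\wedge r,\\
1\wedge\mathcal R_{\rm mean}&\asymp 1\wedge\big(r+q^2+\gamma\sqrt J\,q\big),\\
1\wedge\mathcal R_{\rm post}&\asymp 1\wedge\big(r+q^2+(N\gamma^2q)^{2/3}\big).
\end{aligned}$$
*Moreover, $\mathcal R_{\rm all}=(1+O(r^{1/3}))\,r$ as $r\to0$, uniformly in all parameters. The upper bounds hold for every $p\in\mathbb R$, with $\tau$ computed from $L$, $Z'$, $K$, $\gamma$ and $\alpha$ alone.*

This follows from Theorems 3.5 and 4.1. It has the following consequences.

- **The clustering term in (1.2) is squared.** Under the hypotheses of [1], the choice $\tau=\gamma^{1/\alpha}$ gives $\mathcal I\le\Xi(\gamma^2+\epsilon^{2\min\{1,\alpha\}})$. No choice of $\tau$ does better in general (Corollary 3.7 and Remark 4.5).
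- **The required regularity depends on the goal.** At fixed size, the minimax rate is attained exactly when $\alpha\ge1$. Uniformly in the size, with $N\gamma^2\le1$, the mean attains it exactly when $\alpha\ge2$ and the posterior exactly when $\alpha\ge3$ (Corollary 4.4).
- **For $\alpha>2$ the posterior mean attains the minimax constant** in the same range.

A unit vector has entries of root-mean-square size $N^{-1/2}$. The condition $N\gamma^2\le1$ therefore says that the noise on a label does not exceed the typical size of a label.

Section 2 collects formulas for the posterior. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes, and the lemmata are proved in Appendix A.

## 2. Bayesian Formulation Of SSR

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\preceq$ for the semidefinite order. The rows of $U^\dagger,U^*,Y,\eta$, viewed as column vectors, are $u_m^\dagger,u_m^*,y_m,\eta_m$.

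### 2.1. The Likelihood

By (1.1), the $y_m$ are independent with laws $\mathcal N(Hu_m^\dagger,\gamma^2I)$. We have $HH^T=I$, and $B=H^TH$ is an orthogonal projection of rank $J$.

### 2.2. The Prior

Let $0=\sigma_1\le\dots\le\sigma_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_j$. Then $C_\tau\phi_j=c_j\phi_j$, where
$$c_j=(1+\sigma_j/\tau^2)^{-\alpha},\qquad 1=c_1\ge\dots\ge c_N>0.$$

### 2.3. The Posterior

By Gaussian conditioning, the rows of $U$ are independent under $\mu^Y$ with laws $\mathcal N(Ty_m,C^*)$, where
$$C^*=(C_\tau^{-1}+\gamma^{-2}B)^{-1},\qquad T=\gamma^{-2}C^*H^T=C_\tau H^T\Sigma^{-1},\qquad \Sigma=HC_\tau H^T+\gamma^2I.\tag{2.1}$$
Consequently
$$I-TH=C^*C_\tau^{-1},\qquad \gamma^2TT^T=\gamma^{-2}C^*BC^*\preceq C^*.\tag{2.2}$$
If $\tau$ does not depend on $Y$ then, as in [1],
$$\mathcal E=M\gamma^2\|T\|_F^2+\sum_m|THu_m^\dagger-u_m^\dagger|^2,\qquad \mathcal I=M\operatorname{Tr}C^*+\mathcal E.\tag{2.3}$$
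Finally, $C^*\succeq(c_N^{-1}I+\gamma^{-2}B)^{-1}$ and $\langle\phi_1,(C^*)^{-1}\phi_1\rangle\le1+\gamma^{-2}$. Hence
$$\operatorname{Tr}C^*\ge\max\Big\{(N-J)c_N,\ \frac{\gamma^2}{1+\gamma^2}\Big\}.\tag{2.4}$$

## 3. Consistency Of Bayesian SSR

We first prove a bound with explicit constants for an arbitrary graph and ground truth. We then specialize it to $\mathfrak C$ and choose $\tau$.

### 3.1. Arbitrary Graph

Fix $1\le K<N$ and set
$$\Phi=(\phi_1,\dots,\phi_K),\qquad P=\Phi\Phi^T,\qquad Q=I-P,\qquad \Gamma=\Phi^TB\Phi\preceq I.$$
Let $\hat\rho$ be the smallest eigenvalue of $\Gamma$, and assume in this subsection that $\hat\rho>0$. Define
$$t=c_{K+1},\qquad h=\frac{\gamma^2+t}{\hat\rho\,c_K},\qquad \kappa=\frac{t}{\gamma^2+c_N},\qquad v=(\gamma^2+2t)\operatorname{Tr}\Gamma^{-1}.$$

**Theorem 3.1.** *For all $\gamma,\tau,\alpha>0$ and all $U^\dagger\in\mathbb R^{M\times N}$,*
$$\mathcal E\le M\Big(v+\frac{Jt^2}{\gamma^2}\Big)+b^2,\qquad \mathcal I\le2M(v+Nt)+b^2,$$
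*where*
$$b=h\|U^\dagger\|_F+(1+h+2\sqrt\kappa)\,\hat\rho^{-1/2}\|U^\dagger Q\|_F.$$

Here $v$ is the cost of estimating $K$ coefficients, and $h$ measures how strongly the prior shrinks them. The remaining eigenvectors contribute a spread $Nt$ to the posterior, but only $Jt^2/\gamma^2$ of fitted noise to its mean. This difference is why the two have different thresholds in $\alpha$.

#### 3.1.1. Proof of Theorem 3.1

We compare $T$ with least squares on the range of $P$. Let
$$F=\Phi\Gamma^{-1}\Phi^TH^T,\qquad \Pi=FH.$$
The next three lemmata are proved in Appendix A.1.

**Lemma 3.2.** *We have $\|F\|_F^2=\operatorname{Tr}\Gamma^{-1}$ and, for every $u\in\mathbb R^N$,*
$$|\Pi u|\le\hat\rho^{-1/2}|Hu|,\qquad |u-\Pi u|\le\hat\rho^{-1/2}|Qu|,$$
$$|H(u-\Pi u)|\le|Qu|,\qquad PB(u-\Pi u)=0.$$
*In particular,*
$$|u|\le\hat\rho^{-1/2}(|Hu|+|Qu|).\tag{3.1}$$

**Lemma 3.3.** *We have*
$$\|C^*\|_2\le\frac{\gamma^2+t}{\hat\rho},\qquad \operatorname{Tr}C^*\le v+Nt,\qquad \gamma^2\|T\|_F^2\le v+\frac{Jt^2}{\gamma^2}.$$

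**Lemma 3.4.** *For every $u\in\mathbb R^N$,*
$$|THu-\Pi u|\le h|\Pi u|+2\sqrt{\kappa/\hat\rho}\,|Qu|.$$

Put $d=\hat\rho^{-1/2}|Qu|$. Lemma 3.2 gives $|u-\Pi u|\le d$ and hence $|\Pi u|\le|u|+d$. By Lemma 3.4,
$$|THu-u|\le h|u|+(1+h+2\sqrt\kappa)d.$$
Minkowski's inequality now bounds the sum in (2.3) by $b^2$. The bound on $\mathcal E$ follows from Lemma 3.3. For $\mathcal I$ we also use $\gamma^2\|T\|_F^2\le\operatorname{Tr}C^*$, which follows from (2.2). ∎

### 3.2. Weakly Connected Graph

The length-scale will be chosen through an observable counterpart of $q$. For $\omega\in(0,1]$ set
$$\hat q=\frac1{\hat\rho}\Big(\frac{\sigma_K}{\sigma_{K+1}}\Big)^\alpha,\qquad \tau^2=\sigma_{K+1}(\omega\gamma^2)^{1/\alpha}.\tag{3.2}$$

**Theorem 3.5.** *Let $p\in\mathbb R$ and $r\le1/16$. For every instance in $\mathfrak C$, the quantities in (3.2) are well defined, $\tau>0$, and the following hold.*

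*(i) If $\omega=1\wedge\big(N^{-1}+(\hat q^2/(N\gamma^2))^{1/3}\big)$, then $\mathcal I/M\lesssim r+q^2+(N\gamma^2q)^{2/3}$.*

*(ii) If $\omega=1\wedge\big(N^{-1}+(\hat q^2/(J\gamma^2))^{1/4}\big)$, then $\mathcal E/M\lesssim r+q^2+\gamma\sqrt J\,q$.*

*(iii) If $\alpha>2$, $J\gamma^2\le1$ and $\omega=1\wedge(\gamma^2+\hat q^{1/2})$, then $\mathcal E/M\le(1+o(1))r$ as $r\to0$, uniformly for fixed $\alpha$.*

*(iv) The estimator with rows $Fy_m$ has risk at most $(1+O(\sqrt r))Mr$.*

For $r>1/16$ the upper bounds in the Main Theorem are trivial, because of the truncation at one.

#### 3.2.1. Proof of Theorem 3.5

The reference graph enters only through the next lemma, proved in Appendix A.2.

**Lemma 3.6.** *Suppose that conditions (a) and (b) of Definition 1.2 hold, with any $K<N$, $\rho\in(0,1]$ and $\delta\le\sqrt\rho/4$. Put $\delta'=\delta/(1-\delta)$, so that $\delta'\le\sqrt\rho/3$. Then*
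$$\sigma_K\le\delta\theta,\qquad \sigma_{K+1}\ge(1-\delta)\theta,\qquad \sqrt{\hat\rho}\ge\sqrt\rho-\delta',$$
*and $|Qu|\le\delta'|u|$ for all $u\in V_0$.*

The lemma applies because $\delta\le\sqrt{r\rho}$. It gives
$$\frac{K\gamma^2+\delta'^2}{\hat\rho}\le(1+O(\sqrt r))\,r,\qquad \frac{\delta'}{\sqrt{\hat\rho}}\le\frac12,\qquad \hat q\lesssim q.\tag{3.3}$$
The risk of $Fy_m$ equals $\gamma^2\operatorname{Tr}\Gamma^{-1}+|u_m^\dagger-\Pi u_m^\dagger|^2$. By Lemma 3.2 this is at most $(K\gamma^2+\delta'^2)/\hat\rho$, which proves (iv).

For $\tau$ as in (3.2) we have $t\le\omega\gamma^2$, $\kappa\le\omega$, and
$$c_K^{-1}\le2^\alpha\Big(1+\frac{\hat\rho\hat q}{\omega\gamma^2}\Big).$$
Therefore
$$v\le(1+2\omega)\frac{K\gamma^2}{\hat\rho},\qquad h\lesssim r+\frac{\hat q}{\omega},\qquad \frac b{\sqrt M}\le2h+(1+2\sqrt\omega)\frac{\delta'}{\sqrt{\hat\rho}}.\tag{3.4}$$
Theorem 3.1 yields
$$\frac{\mathcal I}M\lesssim r+N\gamma^2\omega+\frac{\hat q^2}{\omega^2},\qquad \frac{\mathcal E}M\lesssim r+J\gamma^2\omega^2+\frac{\hat q^2}{\omega^2}.$$
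For the choice in (i),
$$N\gamma^2\omega\le\gamma^2+(N\gamma^2\hat q)^{2/3},\qquad \hat q^2/\omega^2\le\hat q^2+(N\gamma^2\hat q)^{2/3}.$$
For the choice in (ii),
$$J\gamma^2\omega^2\le2\gamma^2+2\gamma\sqrt J\,\hat q,\qquad \hat q^2/\omega^2\le\hat q^2+\gamma\sqrt J\,\hat q.$$
Since $\gamma^2\le r$ and $\hat q\lesssim q$, both (i) and (ii) follow.

In (iii) we have $q=\delta^{\alpha-2}\delta^2/\rho\le r^{\alpha/2}=o(r)$. Hence both $\omega$ and $h$ are $\lesssim r+\sqrt q=o(\sqrt r)$, and $Jt^2/\gamma^2\le\omega^2=o(r)$. Substituting (3.4) into Theorem 3.1 and using (3.3) gives $\mathcal E/M\le(1+o(1))r$. ∎

We now return to a graph of fixed size. The hypotheses of [1] imply those of the next result, since $L$ is a smooth function of $W$ near $W_0$.

**Corollary 3.7.** *Fix $p$, $\alpha$, a graph $W_0$ with $K<N$ components, a set $Z'$ meeting each component, and $U^\dagger$ with rows in $V_0$. Let $W_\epsilon$ satisfy $\|L_\epsilon-L_0\|_2=O(\epsilon)$. There are $\Xi,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and all $\gamma,\tau\in(0,1]$,*
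$$\mathcal I\le\Xi\Big(\gamma^2+\tau^{2\alpha}+\epsilon^{2\min\{1,\alpha\}}+\frac{\gamma^4\epsilon^{2\alpha}}{\tau^{4\alpha}}\Big).\tag{3.5}$$
*In particular, $\tau=\gamma^{1/\alpha}$ gives $\mathcal I\le2\Xi(\gamma^2+\epsilon^{2\min\{1,\alpha\}})$.*

*Proof.* In this proof, constants may depend on the fixed objects. By Lemma 3.6, $\hat\rho$ and $\sigma_{K+1}$ are bounded below, while $\sigma_K$ and $\|U^\dagger Q\|_F$ are $O(\epsilon)$. Thus $t=O(\tau^{2\alpha})$ and
$$\kappa\le t/c_N\le(\sigma_N/\sigma_{K+1})^\alpha=O(1).$$
It follows that $b=O(h+\epsilon)$, with
$$h=O\big((\gamma^2+\tau^{2\alpha})(1+\epsilon^\alpha\tau^{-2\alpha})\big).$$
Now apply Theorem 3.1. ∎

**Remark 3.8.** The tuning behind (1.2) makes $\tau^{2\alpha}$ proportional to $\epsilon^{\min\{1,\alpha\}}$. By (2.4), the posterior spread alone is then of that order, which explains the floor seen in the experiments of [1].

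The general bound in [1, Section 3.2] requires $\epsilon=O(\tau^2)$. Optimizing it under that constraint gives $\gamma^2+\epsilon^{\min\{2,\alpha\}}$. So for $\alpha\ge2$ the fixed-graph exponent is implicit there, with a length-scale that depends on $\epsilon$. The choice $\tau^{2\alpha}=\gamma^2$ is suggested in [1] for disconnected graphs. Corollary 3.7 removes the constraint and justifies that choice for all small $\epsilon$. ◊

## 4. Sharpness Of The Rates

**Theorem 4.1.** *For $p=1/2$, the three lower bounds in the Main Theorem hold, and $\mathcal R_{\rm all}\ge(1-O(r^{1/3}))r$ as $r\to0$.*

There are two obstructions. First, the degrees of the labeled vertices in the reference graph cannot be recovered from $W$, which limits every estimator. Second, the prior variance of a contrast between clusters can exceed that of the high eigenvectors by only a factor of order $\delta^{-\alpha}$, whatever $\tau$ is. One family of graphs exhibits both.

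### 4.1. A Family Of Test Graphs

Partition $Z$ into $Z_1,\dots,Z_K$ so that each part contains labeled and unlabeled vertices. This is possible because $K\le J\le N-J$. Choose $a_i>0$ that sum, within each $Z_k$, to $\rho$ over the labeled vertices and to $1-\rho$ over the others.

For $s\ge0$, put $a_i^s=(1+s)^2a_i$ on $Z'$ and $a_i^s=a_i$ elsewhere. For $\beta\in[0,1]$, define $W^{s,\beta}$ by
$$w_{ij}=a_i^sa_j^s\Big((1-\beta)\mathbf 1\{i,j\text{ lie in the same }Z_k\}+\frac\beta K\Big).\tag{4.1}$$
The degree of vertex $i$ is $a_i^s\big((1+s)^2\rho+1-\rho\big)$.

Let $e_k$ and $f_k$ be the restrictions of $(\sqrt{a_i})_i$ to $Z_k\cap Z'$ and $Z_k\setminus Z'$, extended by zero and scaled to unit length. Define $\varphi_s\in(0,\pi/2)$ and unit vectors by
$$\tan\varphi_s=(1+s)\sqrt{\frac\rho{1-\rho}},\qquad \psi_k^s=\sin\varphi_s\,e_k+\cos\varphi_s\,f_k,\qquad \psi^s=\frac1{\sqrt K}\sum_k\psi_k^s.$$
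Note that $\sin^2\varphi_0=\rho$. Let $P_s=\sum_k\psi_k^s(\psi_k^s)^T$. From (4.1),
$$D^{-1/2}W^{s,\beta}D^{-1/2}=(1-\beta)P_s+\beta\psi^s(\psi^s)^T,$$
so the normalized Laplacian is
$$L^{s,\beta}=I-P_s+\beta\big(P_s-\psi^s(\psi^s)^T\big).\tag{4.2}$$

Each $W^{s,0}$ can serve as a reference graph. It has $\theta=1$, $\bar\chi_k=\psi_k^s$ and $|H\bar\chi_k|^2=\sin^2\varphi_s\ge\rho$. Working in the mutually orthogonal planes $\operatorname{span}\{e_k,f_k\}$ gives $\|P_s-P_{s'}\|_2=|\sin(\varphi_s-\varphi_{s'})|$. Hence
$$\|L^{s,\beta}-L^{s',0}\|_2\le|\sin(\varphi_s-\varphi_{s'})|+\beta.\tag{4.3}$$
The definition of $\varphi_s$ also gives
$$\sin(\varphi_s-\varphi_0)=s\sqrt\rho\cos\varphi_s\le s\sqrt\rho,\qquad \sin\varphi_s\le(1+s)\sqrt\rho.\tag{4.4}$$

### 4.2. Proof of Theorem 4.1

The next two lemmata are proved in Appendix A.3.

**Lemma 4.2.** *Let $p=1/2$, $r\le1/16$ and $\zeta=r^{1/3}$. Then*
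$$\mathcal R_{\rm all}\ge\frac{(1-\zeta)^2(1-r)^2}{(1+\pi^2\zeta)(1+2\sqrt r)^2}\,r.$$

**Lemma 4.3.** *Let $L=L^{s,\beta}$, and let every row of $U^\dagger$ equal $(\psi_1^0-\psi_2^0)/\sqrt2$. Write $t=(1+\tau^{-2})^{-\alpha}$ and $\nu=t/(t+\gamma^2)$. With probability at least $1/24$, simultaneously for all $\tau>0$,*
$$\frac{\|U^*-U^\dagger\|_F^2}{M}\ge\frac{(J-K)\gamma^2\nu^2}{2}+\frac1{18}\Big(1\wedge\Big(s+\frac{\beta^\alpha}{\rho\nu}\Big)\Big)^2.$$

Lemma 4.2 proves the assertions about $\mathcal R_{\rm all}$ when $r\le1/16$. The risk $\mathcal R_{\rm all}$ is nondecreasing in $\delta$, because the class grows. It is also nondecreasing in $\gamma$, because an estimator can add independent noise and then average over it. If $r>1/16$, we scale $\gamma$ and $\delta$ down by a common factor until $r=1/16$. Thus in all cases
$$\mathcal R_{\rm post}\ge\mathcal R_{\rm mean}\ge\mathcal R_{\rm all}\gtrsim1\wedge r.\tag{4.5}$$

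Next apply Lemma 4.3 with
$$s=\frac{\delta}{2\sqrt\rho},\qquad \beta=\frac\delta2.\tag{4.6}$$
By (4.3) and (4.4), this instance lies in $\mathfrak C$, with reference graph $W^{0,0}$. Work on the event of the lemma, let $\tau$ be arbitrary, and put $\ell=\|U^*-U^\dagger\|_F^2/M$.

If $q\ge\nu$, then $\ell\gtrsim1$. Otherwise, since $\nu\le1$,
$$\ell\gtrsim(J-K)\gamma^2\nu^2+\frac{q^2}{\nu^2}\gtrsim q^2+\gamma\sqrt{J-K}\,q.$$
In this second case we also use (2.4), with $c_N=t$ and $N-J\ge N/2$. As $\nu\le t/\gamma^2$,
$$\frac1M\mathbb E_{\mu^Y}\|U-U^\dagger\|_F^2=\operatorname{Tr}C^*+\ell\gtrsim Nt+\frac{q^2\gamma^4}{t^2}\ge(N\gamma^2q)^{2/3}.$$
The last step is the inequality $x+y\ge x^{2/3}y^{1/3}$.

These bounds hold for all $\tau$ on a single event, so they apply when $\tau$ depends on $Y$. Taking expectations,
$$\mathcal R_{\rm mean}\gtrsim1\wedge\big(q^2+\gamma\sqrt{J-K}\,q\big),\qquad \mathcal R_{\rm post}\gtrsim1\wedge\big(q^2+(N\gamma^2q)^{2/3}\big).\tag{4.7}$$
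Combining (4.5) and (4.7) with $\gamma\sqrt K\,q\le r+q^2$ completes the proof. ∎

### 4.3. Choice Of Hyperparameters

Call a risk $\mathcal R$ *rate optimal* over a range of parameters if $(1\wedge\mathcal R)/\mathcal R_{\rm all}$ is bounded on that range.

**Corollary 4.4.** *Let $p=1/2$.*

*(i) For fixed $N,J,K,\rho$, each of $\mathcal R_{\rm mean}$ and $\mathcal R_{\rm post}$ is rate optimal if and only if $\alpha\ge1$.*

*(ii) Over all parameters with $N\gamma^2\le1$, $\mathcal R_{\rm mean}$ is rate optimal if and only if $\alpha\ge2$. For $\alpha>2$, $\mathcal R_{\rm mean}/\mathcal R_{\rm all}\to1$ uniformly as $r\to0$.*

*(iii) Over the same range, $\mathcal R_{\rm post}$ is rate optimal if and only if $\alpha\ge3$.*

*Proof.* Both $\gamma q$ and $(\gamma^2q)^{2/3}$ are at most $\gamma^2+q^2$. So in (i) both truncated risks have order $1\wedge(\gamma^2+\delta^2+\delta^{2\alpha})$, while $\mathcal R_{\rm all}$ has order $1\wedge(\gamma^2+\delta^2)$. This proves (i).

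For sufficiency in (ii) and (iii) we may assume $r\le1$. If $\alpha\ge2$, then $q\le r$, so $q^2+\gamma\sqrt J\,q\le2r$. If $\alpha\ge3$, then also $(N\gamma^2q)^{2/3}\le\delta^2\rho^{-2/3}\le r$. The limit in (ii) follows from Theorem 3.5(iii) and Lemma 4.2.

For necessity, let $N\to\infty$ through multiples of four, with
$$K=2,\qquad J=N/2,\qquad \rho=1/2,\qquad \gamma^2=\delta^2=1/N.$$
The Main Theorem gives
$$\mathcal R_{\rm all}\asymp N^{-1},\qquad \mathcal R_{\rm mean}\asymp N^{-\min\{1,\alpha/2\}},\qquad \mathcal R_{\rm post}\asymp N^{-\min\{1,\alpha/3\}}.\qquad∎$$

**Remark 4.5 (Sharpness under the hypotheses of [1]).** Fix $N,J,K,\rho$ and take (4.6) with $\delta=\epsilon$. By Lemma 4.3 and (2.4), for every $\gamma,\tau\in(0,1]$, $\mathcal I$ is at least a constant times the right side of (3.5) truncated at one. The weights are polynomials in $\epsilon$, with nonnegative coefficients between clusters.

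The paper [1] also requires that loops be unperturbed. To meet this condition, replace $W$ by $W\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, label both copies of $Z'$, and replace each row $u$ of the truth by $u\otimes(1,1)^T/\sqrt2$. The new graph has no loops, and its clusters are connected. The problem splits orthogonally into parts that are even and odd under exchange of the copies, and the even part is the original problem. The lower bound therefore persists. ◊

**Remark 4.6 (Hierarchical priors).** A hyperprior on $\tau$ produces a posterior that is a mixture of the Gaussian posteriors above. Lemma 4.3 holds for all $\tau$ at once, and the bound on $\mathcal R_{\rm all}$ applies to the mean of the mixture. The lower bound for $\mathcal R_{\rm post}$ thus holds for every such hierarchical posterior. ◊

**Remark 4.7 (Other normalizations).** Suppose that $K$ divides $J$ and $N$, and that $\rho=J/N$. With equal clusters and $a_i=K/N$, the graph $W^{0,\beta}$ is regular, with degree independent of $\beta$. Changing $p$ then only multiplies the Laplacians by a common constant, which is absorbed into $\tau^2$ and $\theta$. The proof of (4.7) works with $s=0$, so (4.7) holds for every $p$ at these parameters. Since $\mathcal R_{\rm all}\lesssim r$ for every $p$, the conditions $\alpha\ge2$ and $\alpha\ge3$ in Corollary 4.4 are necessary for every $p$. ◊

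## 5. Conclusions

We have determined the worst-case contraction rate of Bayesian SSR on weakly connected graphs, with constants independent of the size of the problem. On a fixed graph, the clustering term in the theorem of [1] can be squared and, in general, improved no further. On large graphs, shrinkage of the cluster coefficients competes with variance on the remaining eigenvectors. This raises the regularity needed for minimax optimality from one to two for point estimation, and to three for the whole posterior.

The results have three limitations. The minimax lower bound is proved only for the normalized Laplacian; for $p=0$ the truth is constant on clusters, and methods that recover the partition can do better than $\delta^2/\rho$. The rates are worst-case over the placement of labels, so random or actively chosen labels may allow improvements. Finally, the tuning rule (3.2) needs $K$ and $\gamma$, although it needs neither $\delta$ nor $\rho$.

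## Appendix A. Proof of Lemmata

### A.1. Proofs of Lemmata 3.2, 3.3, and 3.4

#### A.1.1. Proof of Lemma 3.2

Since $FF^T=\Phi\Gamma^{-1}\Phi^T$, we have $\|F\|_F^2=\operatorname{Tr}\Gamma^{-1}$ and $\|F\|_2=\hat\rho^{-1/2}$. This gives the bound on $|\Pi u|$.

As $\Pi P=P$, we have $u-\Pi u=Qu-\Pi Qu$, and these two terms are orthogonal. Using $B^2=B$,
$$\Pi Q\Pi^T=\Phi\Gamma^{-1}(\Gamma-\Gamma^2)\Gamma^{-1}\Phi^T=\Phi(\Gamma^{-1}-I)\Phi^T.$$
Hence $|\Pi Qu|^2\le(\hat\rho^{-1}-1)|Qu|^2$, and so $|u-\Pi u|^2\le\hat\rho^{-1}|Qu|^2$.

Finally, $HF$ is the orthogonal projection onto the range of $H\Phi$, and
$$H(u-\Pi u)=(I-HF)HQu.$$
This vector has norm at most $|Qu|$ and is annihilated by $\Phi^TH^T$, which proves the last two claims. Inequality (3.1) is the triangle inequality. ∎

#### A.1.2. Proof of Lemma 3.3

We have $(C^*)^{-1}\succeq A:=t^{-1}Q+\gamma^{-2}B$. By (3.1) and the Cauchy–Schwarz inequality,
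$$|u|^2\le\frac{\gamma^2+t}{\hat\rho}\Big(\frac{|Hu|^2}{\gamma^2}+\frac{|Qu|^2}t\Big)=\frac{\gamma^2+t}{\hat\rho}\langle u,Au\rangle.$$
This proves the first bound and shows that $A$ is invertible.

Let $S=I-\frac t{\gamma^2+t}B$, so that $0\prec S\preceq I$ and $A=(tS)^{-1}-t^{-1}\Phi\Phi^T$. Since $tI-t\Phi^TS\Phi=\frac{t^2}{\gamma^2+t}\Gamma$, the Woodbury identity gives
$$C^*\preceq A^{-1}=tS+(\gamma^2+t)S\Phi\Gamma^{-1}\Phi^TS.$$
The last term is positive semidefinite, with rank at most $K$ and trace at most $(\gamma^2+t)\operatorname{Tr}\Gamma^{-1}$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $C^*$, with orthonormal eigenvectors $z_j$. The min–max principle and $\operatorname{Tr}\Gamma^{-1}\ge K$ give
$$\lambda_j\le t\quad(j>K),\qquad \sum_{j\le K}\lambda_j\le Kt+(\gamma^2+t)\operatorname{Tr}\Gamma^{-1}\le v.$$
The trace bound follows.

By (2.2),
$$\gamma^2\|T\|_F^2=\sum_j\gamma^{-2}\lambda_j^2|Hz_j|^2,$$
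and the $j$-th summand is at most $\lambda_j$. The first $K$ summands therefore total at most $v$. The others total at most $Jt^2/\gamma^2$, because $\sum_j|Hz_j|^2=J$. ∎

#### A.1.3. Proof of Lemma 3.4

Put $y=H(u-\Pi u)$. By (2.2),
$$THu-\Pi u=-C^*C_\tau^{-1}\Pi u+Ty.$$
The vector $\Pi u$ lies in the range of $P$. By Lemma 3.3, the first term therefore has norm at most $\|C^*\|_2c_K^{-1}|\Pi u|\le h|\Pi u|$.

For the second term, note that $\Sigma\succeq(\gamma^2+c_N)I$. Using $Q\preceq tC_\tau^{-1}$ and (2.1),
$$|QTy|^2\le t\langle y,\Sigma^{-1}(\Sigma-\gamma^2I)\Sigma^{-1}y\rangle\le t\langle y,\Sigma^{-1}y\rangle\le\kappa|y|^2.$$
The matrix $HT=(\Sigma-\gamma^2I)\Sigma^{-1}$ is a function of $\Sigma$, so
$$(HT)^2\preceq HT\preceq\frac{HC_\tau H^T}{\gamma^2+c_N}.$$
Lemma 3.2 gives $PH^Ty=0$, whence $\langle H^Ty,C_\tau H^Ty\rangle\le t|y|^2$. Thus $|HTy|^2\le\kappa|y|^2$ as well. By (3.1), $|Ty|\le2\sqrt{\kappa/\hat\rho}\,|y|$. Finally, $|y|\le|Qu|$ by Lemma 3.2. ∎

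### A.2. Proof of Lemma 3.6

The eigenvalue bounds follow from Weyl's inequality. For $u\in V_0$,
$$\sigma_{K+1}|Qu|\le|Lu|=|(L-L_0)u|\le\delta\theta|u|,$$
so $|Qu|\le\delta'|u|$. As $\delta'<1$, the map $P$ is injective on $V_0$. By dimension, it maps $V_0$ onto the range of $P$.

The vectors $H\bar\chi_k$ have disjoint supports, so $|Hu|\ge\sqrt\rho\,|u|$ on $V_0$. Therefore
$$|HPu|\ge|Hu|-|Qu|\ge(\sqrt\rho-\delta')|u|\ge(\sqrt\rho-\delta')|Pu|.$$
This is the bound on $\hat\rho$. ∎

### A.3. Proofs of Lemmata 4.2 and 4.3

#### A.3.1. Proof of Lemma 4.2

We use the following case of the van Trees inequality [18]. Suppose that $x$ has an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Then every estimator of $x$ from one $\mathcal N(x,\gamma^2)$ observation has Bayes mean-squared error at least $(\gamma^{-2}+I_0)^{-1}$.

Since $\varphi_0\le\pi/4$ and $\delta\le1/4$, we have $\varphi_0+2\delta<\pi/2$. Let the observed graph be $W^{s,0}$ with $\varphi_s=\varphi_0+\delta$. By (4.3), the graphs $W^{s',0}$ with angles $\varphi_0$ and $\varphi_0+2\delta$ are both admissible reference graphs.

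Let $\xi$ be uniform on $\{\cot\varphi_0,\cot(\varphi_0+2\delta)\}$. Independently, let the $z_{mk}$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Define
$$x_{mk}=\sqrt{\rho/K}\,(1-\zeta+\zeta z_{mk}),\qquad u_m^\dagger=\sum_kx_{mk}(e_k+\xi f_k).$$
As $\zeta<1/2$, we have $0\le x_{mk}\le\sqrt{\rho/K}$. Also $1+\xi^2\le1/\rho$, so $|u_m^\dagger|\le1$. Every realization thus belongs to $\mathfrak C$, and $\mathcal R_{\rm all}$ is at least the Bayes risk divided by $M$.

Because $Hf_k=0$, the variable $\xi$ is independent of $((x_{mk}),Y)$. For $x=x_{mk}$ it follows that
$$\operatorname{Var}(\xi x\mid Y)=(\mathbb E\xi)^2\operatorname{Var}(x\mid Y)+\operatorname{Var}(\xi)\,\mathbb E(x^2\mid Y).$$
Summing the posterior variances along the orthonormal vectors $e_k,f_k$ gives
$$\mathcal R_{\rm all}\ge K\big(1+(\mathbb E\xi)^2\big)\mathbb E\operatorname{Var}(x\mid Y)+K\operatorname{Var}(\xi)\,\mathbb Ex^2.\tag{A.1}$$

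The posterior of $x_{mk}$ depends only on $\langle He_k,y_m\rangle\sim\mathcal N(x_{mk},\gamma^2)$. By the van Trees inequality and $K\gamma^2/\rho\le\zeta^3$,
$$\mathbb E\operatorname{Var}(x\mid Y)\ge\Big(\frac1{\gamma^2}+\frac{\pi^2K}{\rho\zeta^2}\Big)^{-1}\ge\frac{\gamma^2}{1+\pi^2\zeta}.$$
Put $\rho_+=\sin^2(\varphi_0+2\delta)$, so that $\rho_+\le(\sqrt\rho+2\delta)^2\le\rho(1+2\sqrt r)^2$. Then
$$1+(\mathbb E\xi)^2\ge\frac1{\rho_+},\qquad K\,\mathbb Ex^2\ge\rho(1-\zeta)^2,$$
and, since $\sin2\delta\ge2\delta(1-\delta^2)\ge2\delta(1-r)$,
$$\operatorname{Var}(\xi)=\frac{\sin^2(2\delta)}{4\rho\rho_+}\ge\frac{\delta^2(1-r)^2}{\rho\rho_+}.$$
Substituting into (A.1) proves the lemma. ∎

#### A.3.2. Proof of Lemma 4.3

Let $e=(e_1-e_2)/\sqrt2$ and $f=(f_1-f_2)/\sqrt2$. Each row of the truth is $u=\sqrt\rho\,e+\sqrt{1-\rho}\,f$. Let $\mathcal Y\subset\mathbb R^J$ be the orthogonal complement of $He_1,\dots,He_K$, and let $\eta_m'$ be the projection of $\eta_m$ onto $\mathcal Y$. Consider the event
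$$\sum_m\langle He,\eta_m\rangle\le0\quad\text{and}\quad\sum_m|\eta_m'|^2\ge\frac{M(J-K)}2.\tag{A.2}$$
The two conditions are independent, and the first has probability $1/2$. The second is trivial if $J=K$. Otherwise it has probability at least $1/12$ by the Paley–Zygmund inequality, since a $\chi^2_n$ variable has mean $n$ and second moment at most $3n^2$. So (A.2) has probability at least $1/24$. We work on this event and fix any $\tau>0$.

Put $c=(1+\beta/\tau^2)^{-\alpha}$ and $\rho_s=\sin^2\varphi_s$. By (4.2),
$$C_\tau=tI+(c-t)P_s+(1-c)\psi^s(\psi^s)^T,\qquad 1\ge\frac tc=\Big(\frac{\tau^2+\beta}{\tau^2+1}\Big)^\alpha\ge\beta^\alpha.\tag{A.3}$$

*The error in $H^T\mathcal Y$.* For $y\in\mathcal Y$ we have $C_\tau H^Ty=tH^Ty$, and so $T^TH^Ty=\nu y$. Since $y\perp Hu$,
$$\langle H^Ty,u_m^*-u\rangle=\nu\gamma\langle y,\eta_m\rangle.$$
By (A.2), the squared errors in this subspace sum to at least $M(J-K)\gamma^2\nu^2/2$.

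*The error along $f$.* Both $e$ and $f$ are orthogonal to $\psi^s$. Thus (A.3) gives
$$HC_\tau f=(c-t)\rho_s\cot\varphi_s\,He,\qquad \Sigma He=\big(\gamma^2+t+(c-t)\rho_s\big)He.$$
Hence $T^Tf=\lambda He$, where
$$0\le\lambda=\frac{(c-t)\rho_s\cot\varphi_s}{\gamma^2+t+(c-t)\rho_s}\le\frac{\cot\varphi_s}{1+(\gamma^2+t)/(c\rho_s)}.$$
Let $x=\beta^\alpha/(\rho\nu)$ and $g=1\wedge(s+x)$. By (A.3) and (4.4), $(\gamma^2+t)/(c\rho_s)\ge x/(1+s)^2$. Also $\sqrt\rho\cot\varphi_s=\sqrt{1-\rho}/(1+s)$. Therefore
$$\lambda\sqrt\rho\le\frac{\sqrt{1-\rho}}{1+s+x/(1+s)}\le\frac{\sqrt{1-\rho}}{1+g/2},$$
where the last step is checked separately for $s\le1$ and $s>1$. Now
$$\langle f,u-u_m^*\rangle=\sqrt{1-\rho}-\lambda\sqrt\rho-\lambda\gamma\langle He,\eta_m\rangle.$$
By (A.2), the average of this quantity over $m$ is at least $\sqrt{1-\rho}\,g/3$. Jensen's inequality and $\rho\le1/2$ show that its mean square over $m$ is at least $g^2/18$.

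Since $f\perp H^T\mathcal Y$, the two contributions add. ∎
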